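\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Risk}{\mathcal R}
\newcommand{\sN}{\mathsf N}
\newcommand{\sT}{\mathsf T}
\newcommand{\sS}{\mathsf S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dM}{d_{\M}}
\newcommand{\Df}{\mathrm D}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator*{\argmin}{arg\,min}
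\allowdisplaybreaks

\title{How strongly should flow matching be penalised?\\ A sharp threshold for nonlinear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kunkel, Gonz\'alez-Sanz and Langer determined when a constraint penalty lowers the expected squared $2$-Wasserstein error of flow matching, for an affine constraint and a model that learns only a location. We carry out the comparison for the minimiser over all velocity fields on $\R^D$, and for nonlinear constraints. For affine constraints we give an exact formula, by which every nonzero penalty helps at every sample size. For compact curved constraint sets we find the leading term of the risk for vanishing penalties, with its constant. It yields a sharp threshold between helpful and harmful penalties and a critical time profile for the penalty weight. In intrinsic dimension $d\geq3$, a suitable penalty improves the rate from $n^{-2/d}$ to the minimax rate $n^{-2(1+\beta)/(2\beta+d)}$ for densities of smoothness $\beta\leq1$.
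\end{abstract}

\section{Introduction}\label{sec:intro}
Flow matching \citep{lipman} and diffusion models for physical data are often trained with a penalty that pushes the predicted sample towards the solutions of a known equation \citep{bastek,baldan}. Such a penalty can remove noise that points away from the constraint set. It can also move probability along this set, and so distort the generated distribution.

\citet{kgl} asked when the net effect is favourable. Their Theorem~4.3 gives an exact answer under two restrictions: the residual is affine, and the velocity class generates only translates of one fixed distribution. In that model the gain is at most of order $1/n$. Their Theorem~5.4 treats fixed features, a linear residual and sufficiently small penalties. Here we ask: \emph{when does the penalty help if the velocity field is unrestricted and the constraint set may be curved?}

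\paragraph{Problem formulation.}
Let $Y_1,\dots,Y_n$ be independent with law $\nu$, supported on the $d$-dimensional zero set $\M\subset\R^D$ of a known residual $R$. We study
\begin{equation}\label{eq:estimator}
\widehat u_{n,\lambda}\in\argmin_{u\text{ Borel}}\int_0^1\!\!\int\Big\{\underbrace{|u_t(x)-v_t(x)|^2}_{\text{regression}}+\lambda_t\underbrace{\big|R\big(x+(1-t)u_t(x)\big)\big|^2}_{\text{penalty}}\Big\}\dd\mu_t(x)\dd\eta(t).
\end{equation}
The empirical path $\mu_t$, with terminal noise level $\sigma$, and its velocity $v_t$ are defined in Section~\ref{sec:fm}. For constant $\lambda_t$ this is the objective in Section~5 of \citet{kgl}. It is also the objective of their Theorem~4.3, because trajectories in their location class are straight and the Euler endpoint is exact. With $\widehat P_{n,\lambda}$ the generated distribution, we compare
\[
\Risk_n(\lambda)=\E\big[W_2^2(\widehat P_{n,\lambda},\nu)\big]
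\]
with the unpenalised risk $\Risk_n(0)$.

\paragraph{Our contributions.}
\begin{enumerate}
\item \textbf{Exact comparison over all velocity fields.} For affine residuals we compute $\Risk_n(0)-\Risk_n(\lambda)$ for every $n$, $\nu$, $\sigma$ and $\lambda$. It is positive for every nonzero weight and does not depend on $n$ (Theorem~\ref{thm:affine}).
\item \textbf{A sharp threshold for nonlinear residuals.} On compact curved sets the same formula holds up to a controlled finite-sample error (Theorem~\ref{thm:finite}). Our main result, Theorem~\ref{thm:main}, concerns weights $\lambda_t=\alpha(1-t)^{-q}$ with $0\leq q\leq2$ and $\alpha\to0$. If $\nu$ has a density bounded above and below, and for instance $d\geq3$ and $n^{-1/d}\ll\sigma\ll1$, then $\Risk_n(0)\sim(D-d)\sigma^2$ and
\[
\Risk_n(\lambda)=(D-d)\sigma^2\mathbf 1_{\{q<2\}}+B_q^2\alpha^2+o(\sigma^2+\alpha^2)
\]
with an explicit $B_q$. Thus a vanishing penalty with $q<2$, including a time-constant one, gains nothing to leading order. For $q=2$ the threshold between gain and loss is $\alpha/\sigma=\sqrt{D-d}/B_2$. Every such constraint set carries smooth targets with $B_q>0$ (Proposition~\ref{prop:positive}).
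\item \textbf{A faster rate of convergence.} For $d\geq3$, the unpenalised risk is at least of order $n^{-2/d}$ for every $\sigma$. The penalised estimator attains the minimax rate for Sobolev smoothness $\beta\in(0,1]$, with no logarithmic loss (Theorem~\ref{thm:rates}). \citet[Section~6]{kgl} left statistical rates for penalised models open.
\end{enumerate}

\paragraph{Related literature.}
The closest work is \citet{kgl}, from which we take the question and the splitting of the error into normal and tangential parts. That conditional means violate nonlinear constraints is known as the Jensen gap \citep{bastek,zhang,baldan}. Time-dependent weights are already used by \citet{bastek}, and \citet{baldan} point out that the terminal noise limits the attainable residual. \citet{bien} analyse the bias of residual penalties at the level of the training loss and study it experimentally. We are not aware of an earlier determination of the Wasserstein risk under a nonlinear residual penalty.

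Without a penalty, \eqref{eq:estimator} generates a Gaussian kernel density estimator, a link exploited by \citet{kunkeltrabs}. \citet{leeluo} study the Wasserstein error of such ambient smoothing for data on a manifold. The minimax exponent is due to \citet{nwb} and, on manifolds, \citet{divol}. For rates of suitably restricted network classes on manifolds, see \citet{azangulov} and \citet{kumar}. The new point in Theorem~\ref{thm:rates} is that the penalty alone changes the exponent.

Our proofs use the comparison of $W_2$ with a negative Sobolev norm by \citet{peyre}, heat smoothing as in \citet{ast}, and a self-bounding argument for the density of a flow in the manner of \citet{cruzeiro}.

\paragraph{Outline.}
Section~\ref{sec:fm} identifies the minimiser. Sections~\ref{sec:affine} and~\ref{sec:curved} compare the risks for affine and nonlinear residuals, and Section~\ref{sec:rates} derives rates. Section~\ref{sec:discussion} lists limitations. The appendix contains all proofs.

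\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, which also defines $W_2$, and $\dM$ for the distance to $\M$. We fix a Borel nearest-point map $\pi\colon\R^D\to\M$. For $y\in\M$, let $\Pi_y$ and $N_y$ be the orthogonal projections onto the tangent and normal spaces. We set $U=|R|^2/2$ and $Q_y=\Df R(y)^\top\Df R(y)=\Df^2U(y)$. For a signed measure $\vartheta$ and a probability measure $\rho$ on $\M$,
\[
\|\vartheta\|_{\dot H^{-1}(\rho)}=\sup\Big\{\int\varphi\dd\vartheta:\varphi\in C^\infty(\M),\ \int|\nabla_\M\varphi|^2\dd\rho\leq1\Big\}.
\]
Absolutely continuous measures on $\R^D$ are identified with their densities.

\section{Penalised flow matching over all velocity fields}\label{sec:fm}

\paragraph{The unpenalised field.}
Let $\sigma\in(0,1)$ and $\sigma_t=1-(1-\sigma)t$. Given the sample, draw $Y$ from $\nu_n=n^{-1}\sum_i\delta_{Y_i}$ and, independently, $Z\sim\mathcal N(0,I_D)$. Put $X_t=tY+\sigma_tZ$, $\mu_t=\Law(X_t)$ and
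\[
m_t(x)=\E[Y\mid X_t=x],\qquad z_t(x)=\E[Z\mid X_t=x].
\]
The flow matching velocity and the endpoint it predicts are
\[
v_t=m_t-(1-\sigma)z_t,\qquad e_t(x)=x+(1-t)v_t(x)=m_t(x)+\sigma z_t(x).
\]
The flow of $v$ carries $\mu_0$ to $\mu_t$ \citep{lipman}, so $\widehat P_{n,0}=\nu_n*\mathcal N(0,\sigma^2I_D)$.

\paragraph{The penalised field.}
A \emph{weight} is a locally bounded Borel function $\lambda\colon[0,1)\to[0,\infty)$. The time distribution $\eta$ is any law with an almost everywhere positive density and $\int\lambda_t\dd\eta(t)<\infty$. We set $k_t=(1-t)^2\lambda_t$.

\begin{proposition}\label{prop:prox}
Let $R$ be continuous with at most linear growth. Then \eqref{eq:estimator} has a minimiser. A field $u$ is a minimiser if and only if, for almost every $(t,x)$,
\[
u_t(x)=v_t(x)+b_t(x),\qquad b_t(x)=\frac{p-e_t(x)}{1-t},
\]
where $p$ solves
\begin{equation}\label{eq:prox}
\min_{p\in\R^D}\ \tfrac12|p-e|^2+kU(p)\qquad\text{with }e=e_t(x),\ k=k_t.
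\end{equation}
\end{proposition}

We use the version for which this holds everywhere. A sample is generated by solving $\dot x_t=\widehat u_{n,\lambda}(t,x_t)$ from $x_0\sim\mathcal N(0,I_D)$ and returning $x_1=\lim_{t\uparrow1}x_t$. The minimiser does not depend on $\eta$. The weight $\alpha(1-t)^{-2}$ has a simple meaning: with $\dd\eta=3(1-t)^2\dd t$, the objective becomes least squares for the predicted endpoint plus a constant multiple $\alpha$ of the squared residual.

\paragraph{Error components.}
Following \citet{kgl}, the normal and tangential errors are
\[
\sN_\lambda=\E\int\dM^2\dd\widehat P_{n,\lambda},\qquad \sT_\lambda=\E\,W_2^2(\pi_\#\widehat P_{n,\lambda},\nu).
\]

\begin{definition}\label{def:S}
Set $F_\lambda(0)=0$ and, for $a>0$,
\[
F_\lambda(a)=\exp\Big(-\int_0^1\frac{\sigma}{\sigma_t(1-t)}\,\frac{k_ta}{1+k_ta}\dd t\Big)\in[0,1].
\]
The surviving noise is $\sS_\lambda=\sigma^2\int\|F_\lambda(Q_y)\|_{\mathrm{HS}}^2\dd\nu(y)$, where $F_\lambda$ acts on the eigenvalues.
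\end{definition}

In both settings below, $Q_y$ has rank $D-d$, so $\sS_0=(D-d)\sigma^2$.

\section{Exact comparison for affine residuals}\label{sec:affine}

\begin{theorem}\label{thm:affine}
Let $R(x)=Ax-f$ with $A\neq0$, and let $a_1,\dots,a_{D-d}$ be the nonzero eigenvalues of $A^\top A$. For every $\nu$ on $\M$ with finite second moment, every $n$ and $\sigma$, and every weight,
\[
\Risk_n(\lambda)=\sT_0+\sS_\lambda,\qquad
\Risk_n(0)-\Risk_n(\lambda)=\sigma^2\sum_{j=1}^{D-d}\big(1-F_\lambda(a_j)^2\big).
\]
Hence $\Risk_n(\lambda)<\Risk_n(0)$ if and only if $\lambda$ is not almost everywhere zero. For constant weights the risk decreases strictly to $\sT_0$ as $\lambda\uparrow\infty$.
\end{theorem}

The bias--variance trade-off in Theorem~4.3 of \citet{kgl} therefore comes from the restricted class. Over all fields, an affine penalty removes normal noise and leaves the tangential error unchanged. Curvature brings back a trade-off, as we show next.

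\section{Comparison for nonlinear residuals}\label{sec:curved}

\begin{assumption}\label{ass:R}
Let $1\leq d<D$ and $R\in C^\infty(\R^D;\R^{D-d})$. The set $\M=R^{-1}(0)$ is nonempty, compact and connected, $\Df R$ has full rank on $\M$, and $\Df^2U$ is bounded on $\R^D$.
\end{assumption}

The last condition can always be arranged by rescaling $R$ outside a large ball.

\begin{assumption}\label{ass:nu}
The target has a density $f$ with respect to the normalised volume on $\M$, and $L^{-1}\leq f\leq L$ for some $L\geq2$.
\end{assumption}

The proofs fix constants $r_0,\varepsilon,\kappa_0,\bar\sigma>0$ that depend only on $R$. We split time at $t_0$ and measure the penalty before that time by $\kappa$:
\[
t_0=1-\varepsilon\sigma,\qquad \kappa=\sup_{t\leq t_0}k_t.
\]
If $\kappa\leq\kappa_0$, the minimiser is unique and Lipschitz in $x$ on $[0,t_0]$. After $t_0$ the weight is arbitrary, and the minimiser is unique and locally Lipschitz wherever $\dM(e_t(x))<r_0$. To complete the definition of the sampler when $\lambda\not\equiv0$ on $(t_0,1)$, we return $x_{t_0}$ if the trajectory does not stay in this region on $[t_0,1)$ or has no limit. The proofs show that this has probability at most $Ce^{-c/\sigma^2}$.

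\subsection{A finite-sample formula}

\begin{theorem}\label{thm:finite}
Under Assumptions~\ref{ass:R} and~\ref{ass:nu}, there is $C=C(R,L)$ such that for all $n$, all $\sigma\leq\bar\sigma$ and all weights with $\kappa\leq\kappa_0$,
\[
\Big|\sqrt{\Risk_n(\lambda)}-\sqrt{\sT_0+\sS_\lambda}\Big|\leq C\Big(\sigma^2+\kappa+\sigma\sqrt{\sT_0\log(1/\sigma)}\Big).
\]
If $\kappa=0$, this holds for every probability measure $\nu$ on $\M$, with $C=C(R)$.
\end{theorem}

The error bound does not involve the size of the weight after $t_0$. Late penalisation thus acts almost as it does on a flat set, while early penalisation costs at most order $\kappa$ in $W_2$.

\subsection{The sharp threshold}
We now compute this cost. Let $\mu_t^*$ and $m_t^*$ be defined as $\mu_t$ and $m_t$, but with $Y\sim\nu$ and $\sigma=0$. Let $x^*_t$ solve $\dot x_t^*=(m_t^*(x_t^*)-x_t^*)/(1-t)$ with $x_0^*\sim\mathcal N(0,I_D)$. Then $x_t^*\sim\mu_t^*$ and the speed is bounded in $L^2$, so the limit $x_1^*$ exists and has law $\nu$.

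\begin{definition}\label{def:B}
For $q\in[0,2]$ set
\[
\chi_t=(1-t)^{1-q}\,\frac{\Div\big(\mu_t^*\,(\nabla U)\circ m_t^*\big)}{\mu_t^*},\qquad
\psi_\nu(y)=\E\Big[\int_0^1\chi_t(x_t^*)\dd t\,\Big|\,x_1^*=y\Big].
\]
The bias constant is $B_q=\|\psi_\nu\nu\|_{\dot H^{-1}(\nu)}$.
\end{definition}

By Lemma~\ref{lem:response}, $\psi_\nu$ is a centred element of $L^2(\nu)$. Hence $B_q<\infty$ under Assumption~\ref{ass:nu}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:R} and~\ref{ass:nu} hold and fix $q\in[0,2]$. As $n\to\infty$, let $\sigma=\sigma(n)\to0$ with $\sT_0=o(\sigma^2)$; the latter holds if $d\geq3$ and $n\sigma^d\to\infty$. Let $\lambda_t=\alpha(1-t)^{-q}$, where $0<\alpha=\alpha(n)\to0$. Then
\begin{align*}
\Risk_n(0)&=(D-d)\sigma^2+o(\sigma^2),\\
\Risk_n(\lambda)&=(D-d)\sigma^2\,\mathbf 1_{\{q<2\}}+B_q^2\alpha^2+o(\sigma^2+\alpha^2).
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:threshold}
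In the setting of Theorem~\ref{thm:main}, let $B_q>0$ and $\alpha/\sigma\to\theta\in[0,\infty]$. Then
\[
\frac{\Risk_n(\lambda)}{\Risk_n(0)}\longrightarrow\mathbf 1_{\{q<2\}}+\frac{\theta^2B_q^2}{D-d}.
\]
In particular, for $q=2$ and $\theta B_2\neq\sqrt{D-d}$,
\[
\Risk_n(\lambda)<\Risk_n(0)\text{ for all large }n\quad\text{if and only if}\quad\theta B_2<\sqrt{D-d}.
\]
If $\alpha>0$ is instead fixed and sufficiently small, then $\liminf_n\Risk_n(\lambda)\geq B_q^2\alpha^2/2$.
\end{corollary}

For $q=0$ the last statement says that a small fixed constant penalty makes the estimator inconsistent. By Theorem~\ref{thm:affine}, the same penalty always helps on a flat set. The next result shows that no compact constraint set escapes this bias.

\begin{proposition}\label{prop:positive}
For every $R$ satisfying Assumption~\ref{ass:R} and every $q\in[0,2]$, there is a target with a smooth positive density for which $B_q>0$.
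\end{proposition}

In the example constructed in the proof, the penalty moves mass from a lighter mode to a nearby heavier one.

\section{Rates of convergence}\label{sec:rates}
Without a penalty, the smoothing of $\nu_n$ along $\M$ comes with a normal error of order $\sigma^2$. A penalty that removes this error permits a larger $\sigma$.

Let $0=\gamma_0<\gamma_1\leq\dots$ be the eigenvalues of $-\Delta_\M$, and let $f_j$ be the coefficients of $f$ in an orthonormal eigenbasis. Let $\mathcal F_\beta$ be the set of targets that satisfy Assumption~\ref{ass:nu} and $\sum_{j\geq1}\gamma_j^\beta f_j^2\leq L^2$.

\begin{theorem}\label{thm:rates}
Let Assumption~\ref{ass:R} hold with $d\geq3$, and let $\beta\in(0,1]$. There are $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] For every $\nu\in\mathcal F_\beta$ and every $\sigma\in(0,1)$, $\Risk_n(0)\geq c\,n^{-2/d}$.
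\item[(ii)] Take $\sigma=n^{-1/(2\beta+d)}$. Take either $\lambda_t=\alpha(1-t)^{-2}$ with $0<\alpha\leq\sigma^{1+\beta}$, or the bounded weight $\lambda_t=\sigma^{-4}\mathbf 1_{\{t>t_0\}}$. Then
\[
\sup_{\nu\in\mathcal F_\beta}\Risk_n(\lambda)\leq C\,n^{-2(1+\beta)/(2\beta+d)}.
\]
\item[(iii)] Every estimator $\widehat P$ satisfies $\sup_{\nu\in\mathcal F_\beta}\E\,W_2^2(\widehat P,\nu)\geq c\,n^{-2(1+\beta)/(2\beta+d)}$.
\end{enumerate}
\end{theorem}

Since $(1+\beta)/(2\beta+d)>1/d$, the penalty gains a power of $n$ for every target in $\mathcal F_\beta$, even against the best unpenalised noise level. Part~(iii) is the known lower bound \citep{nwb,divol}; we include its short proof for our class.

\section{Discussion and limitations}\label{sec:discussion}
Over all velocity fields, the benefit of a penalty is the removal of terminal noise in the normal directions. Its cost is a bias caused by curvature, which is incurred before the final time window. The results leave several questions open.
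\begin{itemize}
\item We work in $\R^D$ with a standard Gaussian reference, whereas the location model of \citet{kgl} allows Hilbert spaces and general references. Our constants depend on $R$, and thus on $D$.
\item We evaluate the residual at the Euler endpoint. Over all fields, the exact-flow penalty is a different objective, and we do not analyse it.
\item On curved sets we require $\kappa\leq\kappa_0$. For larger $\kappa$, problem \eqref{eq:prox} can be nonconvex and the minimiser discontinuous. Theorem~\ref{thm:main} also does not exclude gains of lower order for $q<2$.
\item Optimisation and integration are exact. For $q=2$ and small $\alpha$, the normal contraction takes place extremely close to $t=1$. The bounded weight in Theorem~\ref{thm:rates} avoids this singularity.
\end{itemize}

\appendix
\section{Proofs}
\paragraph{Notation.}
Constants $c,C$, and those in $O(\cdot)$, depend only on $R$, and on $L$ where Assumption~\ref{ass:nu} is used. Let $\Sigma_t(x)$ be the covariance of $Y$ given $X_t=x$. Differentiating the Gaussian kernel gives
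\begin{equation}\label{eq:ident}
\nabla\log\mu_t=-\frac{z_t}{\sigma_t},\qquad \Df m_t=\frac{t}{\sigma_t^2}\Sigma_t,\qquad \Df e_t=\frac{t(1-t)}{\sigma_t^3}\Sigma_t+\frac{\sigma}{\sigma_t}I.
\end{equation}
Since $x=tm_t(x)+\sigma_tz_t(x)$, a solution of $\dot x_t=(v_t+b_t)(x_t)$ satisfies, for every $y\in\R^D$,
\begin{equation}\label{eq:rescale}
\frac{\mathrm d}{\mathrm dt}\,\frac{x_t-ty}{\sigma_t}=\frac{m_t(x_t)-y}{\sigma_t^2}+\frac{b_t(x_t)}{\sigma_t}.
\end{equation}
We write $H_k(p)=k\Df^2U(p)(I+k\Df^2U(p))^{-1}$ whenever the inverse exists. For $y\in\M$ it exists for all $k\geq0$, and $H_k(y)=N_yH_k(y)N_y$.

\subsection{Proofs of Sections~\ref{sec:fm} and~\ref{sec:affine}}

\begin{proof}[Proof of Proposition~\ref{prop:prox}]
With $p=x+(1-t)u_t(x)$, the integrand in \eqref{eq:estimator} is $2(1-t)^{-2}$ times the function in \eqref{eq:prox}. The set of minimisers of that function is nonempty and compact, and has closed graph in $(k,e)$. Hence it has a Borel selection. The objective is finite at $u=v$, so its minimisers are exactly the fields that minimise the integrand almost everywhere.
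\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Here $\Pi$, $N$ and $H_k$ do not depend on the base point. Fix $y\in\M$. All observations have the same normal component. Therefore $m_t(x)$ depends only on $\Pi x$, and $N(m_t-y)=0$.

The solution of \eqref{eq:prox} is $p=e-H_k(e-y)$, so $\Pi b_t=0$. Thus $\Pi x_t$ solves an equation that does not involve $\lambda$, and $\sT_\lambda=\sT_0$. For $w_t=N(x_t-ty)/\sigma_t$ we have $N(e_t(x_t)-y)=\sigma w_t$, and \eqref{eq:rescale} becomes
\[
\dot w_t=-\frac{\sigma}{\sigma_t(1-t)}H_{k_t}w_t,\qquad w_0=Nx_0.
\]
The matrices commute, so $w_1=F_\lambda(A^\top A)x_0$ and $\sN_\lambda=\sS_\lambda$. Pythagoras' theorem gives $\Risk_n(\lambda)=\sN_\lambda+\sT_\lambda$ \citep[Proposition~3.3]{kgl}. For constant $\lambda\uparrow\infty$, the integrand in Definition~\ref{def:S} increases strictly to the nonintegrable function $\sigma/(\sigma_t(1-t))$.
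\end{proof}

\subsection{Proofs of Section~\ref{sec:curved}}
Assumption~\ref{ass:R} is in force from now on. The nonzero eigenvalues of $Q_y$ lie in $[c,C]$. The map $\pi$ is smooth near $\M$, and $x-\pi(x)$ is always normal at $\pi(x)$. Taylor's theorem and compactness give, for all $y,y'\in\M$ and $x\in\R^D$,
\begin{gather}
|N_y(y'-y)|\leq C|y'-y|^2,\label{eq:G1}\\
|\pi(x)-y-\Pi_y(x-y)|+\big|\dM(x)-|N_y(x-y)|\big|\leq C|x-y|^2.\label{eq:G2}
\end{gather}
In the lemmas, $\nu_n$ may be replaced by any probability measure $\rho$ on $\M$, and the constants do not depend on $\rho$. Define $\zeta_t(x)\geq1$ by
\[
\zeta_t(x)^2=1+4\log\E\big[e^{|Z|^2/4}\mid X_t=x\big].
\]
The tower property and Markov's inequality give
\begin{equation}\label{eq:zeta}
\int e^{\zeta_t^2/4}\dd\mu_t\leq C,\qquad \E\big[|Z|^j\mid X_t=x\big]\leq C\zeta_t(x)^j\quad(1\leq j\leq4).
\end{equation}

\begin{lemma}\label{lem:prox}
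Every solution $p$ of \eqref{eq:prox} satisfies $|p-e|\leq(1\wedge Ck)\dM(e)$. There is $r_0>0$ such that, for all $k\geq0$, the solution is unique on $\{\dM(e)<r_0\}$ and smooth there in $(k,e)$. On this set
\begin{equation}\label{eq:inward}
\langle e-\pi(e),p-e\rangle\leq-c(k\wedge1)\dM(e)^2.
\end{equation}
Moreover, if $y\in\M$ and $r=|e-y|<r_0$, then
\begin{equation}\label{eq:proxlin}
|p-e+H_k(y)(e-y)|\leq C(k\wedge1)r^2,\qquad |\Pi_y(p-e)|\leq Cr|p-e|.
\end{equation}
\end{lemma}

\begin{proof}
Comparison with $\pi(e)$ gives $|p-e|\leq\dM(e)$, hence $\dM(p)\leq2\dM(e)$. Stationarity reads $e-p=k\nabla U(p)=\Df R(p)^\top h$ with $h=kR(p)$. As $|\nabla U|\leq C\dM$, the first claim follows.

Near $\M$ the matrix $\Df R^\top$ is uniformly injective, so $|h|\leq C|p-e|\leq Cr_0$. If $p'$ is another solution, the value at $p'$ exceeds the value at $p$ by at least
\[
\tfrac12|p'-p|^2+\langle h,R(p')-R(p)-\Df R(p)(p'-p)\rangle\geq(\tfrac12-Cr_0)|p'-p|^2.
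\]
So $p'=p$ for small $r_0$. The Hessian at $p$ is $I+k\Df R^\top\Df R+\sum_ih_i\Df^2R_i\succeq I/2$, and smoothness follows from the implicit function theorem.

Put $J=\Df R(y)$. Since $|p-y|\leq2r$, we have $e-p=J^\top h+O(r|h|)$. This gives the second bound in \eqref{eq:proxlin}. Further,
\[
h=k\big(J(p-y)+O(r^2)\big)=k\big(J(e-y)-JJ^\top h+O(r^2)\big).
\]
Solve for $h$, and use $\|k(I+kJJ^\top)^{-1}\|\leq C(k\wedge1)$ and $J^\top k(I+kJJ^\top)^{-1}J=H_k(y)$. This gives the first bound. Taking $y=\pi(e)$ and decreasing $r_0$ gives \eqref{eq:inward}.
\end{proof}

We next treat the final window. Let $\Psi_\lambda(x)$ be the output of the sampler when $x_{t_0}=x$. Let $\widetilde F$ be defined as $F_\lambda$, with the integral taken over $[t_0,1]$.

\begin{lemma}\label{lem:late}
There is $\varepsilon>0$ such that the following holds for every weight. With $X=t_0Y+\sigma_{t_0}Z$ and $\zeta=\zeta_{t_0}(X)$,
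\begin{align}
\dM(X)+|\Psi_\lambda(X)-X|&\leq C\sigma\zeta,\label{eq:L1}\\
\big|\dM(\Psi_\lambda(X))-\sigma|\widetilde F(Q_Y)Z|\big|&\leq C\sigma^2(\zeta+|Z|)^2,\label{eq:L2}\\
|\pi(\Psi_\lambda(X))-\pi(\Psi_0(X))|&\leq C\sigma^2e^{\zeta^2/16}.\label{eq:L3}
\end{align}
\end{lemma}

\begin{proof}
We take $\varepsilon\leq1$, so $\sigma\leq\sigma_t\leq2\sigma$ on $[t_0,1]$. No constant in this proof depends on $\varepsilon$. Condition on $X=x$ and put $\ell=\sigma\zeta$, $y=\pi(x)$, $N=N_y$ and $\Pi=\Pi_y$. From $Y-x=(1-t_0)Y-\sigma_{t_0}Z$ we get
\begin{equation}\label{eq:Yy}
|Y-y|\leq2|Y-x|\leq C\sigma(1+|Z|),\qquad \dM(x)\leq C\ell.
\end{equation}

We always have $|\Psi_\lambda(x)|\leq|x|+C$. If the weight vanishes on the window, this follows from \eqref{eq:rescale}. Otherwise either $\Psi_\lambda(x)=x$, or $\dot x_t=(p_t-x_t)/(1-t)$ with $\dM(p_t)\leq2r_0$. Consequently all three claims hold when $\ell\geq c_0$, for any fixed $c_0>0$. We may thus assume that $\ell$ is small.

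\emph{Step 1: nearby posteriors.} Let $\Gamma\geq1$, $t\in[t_0,1]$ and $|x'-x|\leq\Gamma\ell$. We claim that, with $C$ independent of $\Gamma$,
\begin{equation}\label{eq:post}
\E\big[|Y-y|^4\mid X_t=x'\big]\leq C(\Gamma\ell)^4,\qquad |v_t(x')|\leq C\Gamma\zeta.
\end{equation}
Regard $Z=(x-t_0Y)/\sigma_{t_0}$ and $Z'=(x'-tY)/\sigma_t$ as functions of $Y$. Then $|Z|-C\Gamma\zeta\leq|Z'|\leq2|Z|+C\Gamma\zeta$. The posterior of $Y$ at $(t,x')$ has a density with respect to the posterior at $(t_0,x)$, proportional to
\[
e^{(|Z|^2-|Z'|^2)/2}\leq e^{C\Gamma\zeta|Z|}\leq e^{|Z|^2/8+C\Gamma^2\zeta^2}.
\]
By Jensen's inequality and \eqref{eq:zeta}, the normalising constant is at least $e^{-C\Gamma^2\zeta^2}$. So $e^{|Z|^2/8}$ has mean at most $e^{C\Gamma^2\zeta^2}$ under the new posterior. Hence $|Z|^4$ and $|Z'|^4$ have mean at most $C(\Gamma\zeta)^4$ under it. With \eqref{eq:Yy}, this proves \eqref{eq:post}.

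\emph{Step 2: the trajectory is short.} Consider times before $x_t$ leaves the ball of radius $\Gamma\ell$ around $x$. For $\ell$ small in terms of $\Gamma$, both $x_t$ and $e=e_t(x_t)$ lie within $r_0$ of $y$. Let $V=C\Gamma\zeta$ be the bound in \eqref{eq:post}, and put
\[
a_t=\frac{k_t\wedge1}{1-t},\qquad \delta_t^2=\dM(x_t)^2+V^2(1-t)^2.
\]
Since $|e-x_t|\leq V(1-t)$, we have $|b_t|\leq Ca_t\delta_t$ and $\delta_t^2\leq2\dM(e)^2+3V^2(1-t)^2$. Use \eqref{eq:inward}, the Lipschitz continuity of $\pi$ near $y$, and the bounds $a_t(1-t)\leq1$ and $V(1-t)\leq\delta_t$. They give
\[
\delta_t\dot\delta_t\leq\langle x_t-\pi(x_t),v_t+b_t\rangle
\leq V\delta_t+CV(1-t)|b_t|-ca_t\dM(e)^2\leq CV\delta_t-ca_t\delta_t^2.
\]
Dividing by $\delta_t$ and integrating yields $\int a_t\delta_t\dd t\leq C(\ell+V\varepsilon\sigma)$. Therefore
\begin{equation}\label{eq:length}
\int(|v_t|+|b_t|)(x_t)\dd t\leq C_1(1+\Gamma\varepsilon)\ell,
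\end{equation}
with $C_1\geq1$ independent of $\Gamma$. Fix $\Gamma=3C_1$ and require $\varepsilon\leq1/\Gamma$. Then the trajectory never leaves the ball, and it has a limit $x_1=\Psi_\lambda(x)$. This proves \eqref{eq:L1}. The same applies to the unpenalised trajectory $x_t^0$ started at $x$.

\emph{Step 3: the normal component.} Let $w_t=N(x_t-ty)/\sigma_t$. By \eqref{eq:G1} and \eqref{eq:post}, $N(m_t(x_t)-y)=O(\ell^2)$. Hence $N(e-y)=\sigma w_t+O(\ell^2)$. Also $|e-y|\leq C\ell$. So \eqref{eq:rescale} and \eqref{eq:proxlin} give
\[
\dot w_t=-\frac{\sigma}{\sigma_t(1-t)}H_{k_t}(y)w_t+O\Big(\frac{\ell^2}{\sigma^2}+a_t\frac{\ell^2}{\sigma}\Big).
\]
The matrices $\sigma H_{k_t}(y)/(\sigma_t(1-t))$ commute and are at least $ca_t$ on the normal space. Since $\int_{t_0}^t a_s\exp(-c\int_s^ta)\dd s\leq1/c$, variation of constants gives $w_1=\widetilde F(Q_y)w_{t_0}+O(\ell^2/\sigma)$. By \eqref{eq:G1} and \eqref{eq:Yy}, $w_{t_0}=NZ+O(\sigma(1+|Z|)^2)$.

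Either $\widetilde F\equiv0$, or $|\widetilde F'(a)|\leq a^{-1}\widetilde F(a)\log(1/\widetilde F(a))\leq a^{-1}$ for $a>0$. So $\widetilde F$ is Lipschitz on $\{0\}\cup[c,C]$, uniformly in the weight. A Lipschitz function of symmetric matrices is Lipschitz in the Hilbert--Schmidt norm, whence $\|\widetilde F(Q_y)-\widetilde F(Q_Y)\|_{\mathrm{HS}}\leq C|y-Y|$. Finally $\dM(x_1)=\sigma|w_1|+O(\ell^2)$ by \eqref{eq:G2}. This proves \eqref{eq:L2}.

\emph{Step 4: the tangential component.} On the ball, \eqref{eq:G1}, \eqref{eq:post} and Cauchy--Schwarz give $\|\Sigma_t\|\leq C\ell^2$ and $\|\Sigma_tN\|\leq C\ell^3$. Put $\Delta_t=\Pi(x_t-x_t^0)/\sigma_t$. As $|x_t-x_t^0|\leq C\ell$, \eqref{eq:ident} gives
\[
|m_t(x_t)-m_t(x_t^0)|\leq C\sigma\zeta^2|\Delta_t|+C\sigma^2\zeta^4.
\]
Moreover $|\Pi b_t|\leq C\ell|b_t|$ by \eqref{eq:proxlin}. Thus \eqref{eq:rescale} gives
\[
|\dot\Delta_t|\leq C\sigma^{-1}\zeta^2|\Delta_t|+C\zeta^4+C\zeta|b_t(x_t)|.
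\]
By Gr\"onwall's inequality and \eqref{eq:length}, $|\Delta_1|\leq C\sigma\zeta^4e^{C_2\varepsilon\zeta^2}$. We now fix $\varepsilon$ so that also $C_2\varepsilon\leq1/32$. By \eqref{eq:G2}, $\pi(x_1)-\pi(x_1^0)=\sigma\Delta_1+O(\ell^2)$, and \eqref{eq:L3} follows.
\end{proof}

Before $t_0$, trajectories can be very sensitive to perturbations, so we compare densities. Let $x_t$ be the penalised trajectory from $x_0\sim\mathcal N(0,I_D)$, and set
\[
\xi_t=\frac{\Div(\mu_tb_t)}{\mu_t},\qquad \Xi=\int_0^{t_0}|\xi_t(x_t)|\dd t,\qquad \omega_t=1+\frac{\sigma}{(1-t)^2}.
\]
Note that $\int_0^{t_0}\omega_t\dd t\leq C$.

\begin{lemma}\label{lem:early}
There is $\kappa_0>0$ such that the following holds if $\kappa\leq\kappa_0$ and $t\leq t_0$. The law of $x_t$ is $g_t\mu_t$, where $\log g_t(x_t)=-\int_0^t\xi_s(x_s)\dd s$. Furthermore,
\begin{gather}
|b_t|\leq C\kappa\zeta_t^2,\qquad|\xi_t|\leq C\kappa\omega_t\zeta_t^3,\label{eq:E1}\\
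\E\,e^{\zeta_t(x_t)^2/8}\leq C,\qquad\E\big[\Xi^2e^{2\Xi}\big]\leq C\kappa^2,\label{eq:E2}\\
\|g_t-1\|_{L^2(\mu_t)}+\|g_t^{-1}-1\|_{L^2(g_t\mu_t)}\leq C\kappa.\label{eq:E3}
\end{gather}
\end{lemma}

\begin{proof}
Take $\kappa_0\|\Df^2U\|_\infty\leq1/2$. Then \eqref{eq:prox} is strongly convex, and $e\mapsto p-e$ has derivative $-H_k(p)$. So $v_t+b_t$ is smooth and globally Lipschitz in $x$, uniformly on $[0,t_0]$. The formula for $g_t$ follows from Liouville's formula and $\partial_t\mu_t+\Div(\mu_tv_t)=0$.

\emph{Step 1: pointwise bounds.} Fix $(t,x)$ and omit these arguments. Put $s=1-t$ and $\tau=1\wedge\sigma_t\zeta$, and note that $s\leq\sigma_t\leq Cs$. We have
\[
\E[|Y-m|^j\mid X_t=x]\leq C\tau^j\qquad(1\leq j\leq4).
\]
Indeed, $\M$ is bounded, which suffices for $t\leq1/2$. For $t>1/2$ use also $Y-m=-\sigma_t(Z-z)/t$.

Let $y=\pi(m)$, so that $|Y-y|\leq2|Y-m|$. By \eqref{eq:G1}, $\dM(m)=|N_y(m-y)|\leq C\tau^2$. Hence $|e-y|\leq C(\tau^2+\sigma\zeta)$, and Lemma~\ref{lem:prox} gives
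\[
|b|\leq C\kappa(\tau^2+\sigma\zeta)/s,\qquad |p-y|\leq2|e-y|\leq C\sigma_t\zeta.
\]
Next, $\|H_k(p)\|\leq C\kappa$ and $\|H_k(p)-H_k(y)\|\leq C\kappa(1\wedge|p-y|)\leq C\kappa\tau$. Since $H_k(y)$ vanishes on the tangent space,
\[
|\Tr(H_k(p)\Sigma)|\leq C\kappa\,\E\big[|N_y(Y-y)|^2\mid X_t=x\big]+C\kappa\tau\Tr\Sigma\leq C\kappa\tau^3.
\]
Now $\xi=-s^{-1}\Tr(H_k(p)\Df e)-\langle b,z\rangle/\sigma_t$. With \eqref{eq:ident}, we obtain
\[
|\xi|\leq C\kappa\frac{\tau^2\zeta+\sigma\zeta^2}{s^2}\leq C\kappa\,G_s(\zeta),\qquad G_s(r)=\min\Big\{r^3,\frac r{s^2}\Big\}+\frac{\sigma r^2}{s^2}.
\]
As $G_s(r)\leq\omega_tr^3$ for $r\geq1$, this proves \eqref{eq:E1}.

\emph{Step 2: a pathwise bound.} The function $G_s$ is increasing. Splitting the integral at $s=1/r$ shows that $\int_{\varepsilon\sigma}^1G_s(r)\dd s\leq Cr^2$. For all $r,\zeta\geq1$,
\[
G_s(\zeta)\leq G_s(r)+\omega_t\zeta^3\mathbf 1_{\{\zeta>r\}}\leq G_s(r)+C\omega_te^{\zeta^2/8-r^2/16}.
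\]
Let $\mathcal I=2+\int_0^{t_0}\omega_te^{\zeta_t(x_t)^2/8}\dd t$ and choose $r^2=16\log\mathcal I$. Integration gives $\Xi\leq C\kappa\log\mathcal I$. For small $\kappa_0$ it follows that
\[
e^\Xi\leq\mathcal I,\qquad\Xi^2e^{2\Xi}\leq C\kappa^2\mathcal I.
\]

\emph{Step 3: closing the estimate.} The number $A_j=\sup_{t\leq t_0}\E[g_t(x_t)\mathbf 1_{\{|x_0|\leq j\}}]$ is finite for each $j$. The expectation in it is the integral of $g_t^2\dd\mu_t$ over the image of a ball under the flow. Cauchy--Schwarz and \eqref{eq:zeta} therefore give
\[
\E\big[e^{\zeta_t(x_t)^2/8}\mathbf 1_{\{|x_0|\leq j\}}\big]\leq CA_j^{1/2}.
\]
Since $g_t(x_t)\leq\mathcal I$, we get $A_j\leq2+CA_j^{1/2}$, so $A_j\leq C$. Letting $j\to\infty$ proves \eqref{eq:E2}. The squares of the two norms in \eqref{eq:E3} are the means of $(g_t-1)^2/g_t$ and $(g_t^{-1}-1)^2$ at $x_t$. Both variables are at most $\Xi^2e^{2\Xi}$.
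\end{proof}

We use the following result of \citet[Theorem~1 and its proof]{peyre}. For probability measures $\rho_0,\rho_1$ on a connected Riemannian manifold,
\begin{equation}\label{eq:peyre}
W_2(\rho_0,\rho_1)\leq\int_0^1\|\rho_1-\rho_0\|_{\dot H^{-1}((1-s)\rho_0+s\rho_1)}\dd s\leq2\|\rho_1-\rho_0\|_{\dot H^{-1}(\rho_0)}.
\end{equation}
It is stated for the geodesic cost, which dominates ours. Under Assumption~\ref{ass:nu}, the Poincar\'e inequality turns it into
\begin{equation}\label{eq:poincare}
W_2(\tilde g\nu,\nu)\leq C\|\tilde g-1\|_{L^2(\nu)}\qquad\text{for every probability density }\tilde g.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Write $\mu=\mu_{t_0}$ and $g=g_{t_0}$. Given the sample, $P=\widehat P_{n,\lambda}=(\Psi_\lambda)_\#(g\mu)$ and $\widehat P_{n,0}=(\Psi_0)_\#\mu$.

\emph{Normal error.} By \eqref{eq:L1} and \eqref{eq:E3}, replacing $g\mu$ by $\mu$ changes the integral of $\dM(\Psi_\lambda)^2$ by at most $C\kappa\sigma^2$. After averaging over the sample, $Y$ has law $\nu$ and is independent of $Z$. Also $|F_\lambda-\widetilde F|\leq C\kappa$ on the spectra of the $Q_y$. Thus \eqref{eq:L2} gives
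\begin{equation}\label{eq:normal}
\big|\sqrt{\sN_\lambda}-\sqrt{\sS_\lambda}\big|\leq C(\sigma^2+\sigma\sqrt\kappa)\leq C(\sigma^2+\kappa).
\end{equation}

\emph{Tangential error.} Let $\Theta=\pi\circ\Psi_0$ and $W=W_2(\Theta_\#\mu,\nu)$, so that $\E W^2=\sT_0$. By \eqref{eq:L3} and \eqref{eq:E2},
\begin{equation}\label{eq:T1}
W_2\big(\pi_\#P,\Theta_\#(g\mu)\big)\leq C\sigma^2.
\end{equation}
If $\kappa=0$, then $g=1$ and \eqref{eq:tangential} below follows without Assumption~\ref{ass:nu}. In general, for a fixed sample, couple $X\sim\mu$ and $Y'\sim\nu$ so that $\E|\Theta(X)-Y'|^2=W^2$. Put $\tilde g(Y')=\E[g(X)\mid Y']$. Then $\|\tilde g-1\|_{L^2(\nu)}\leq C\kappa$. Reweight the coupling by $g(X)$. As $\M$ is bounded, Cauchy--Schwarz gives
\begin{equation}\label{eq:T2}
W_2^2\big(\Theta_\#(g\mu),\tilde g\nu\big)\leq\E\big[g(X)|\Theta(X)-Y'|^2\big]\leq W^2+C\kappa W.
\end{equation}
With \eqref{eq:poincare}, $W_2(\Theta_\#(g\mu),\nu)\leq W+C\kappa$. The same argument with $(g\mu,g^{-1})$ in place of $(\mu,g)$ gives $W\leq W_2(\Theta_\#(g\mu),\nu)+C\kappa$. Hence
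\begin{equation}\label{eq:tangential}
\big|\sqrt{\sT_\lambda}-\sqrt{\sT_0}\big|\leq C(\sigma^2+\kappa).
\end{equation}

\emph{Remainder.} We adapt Theorem~3.5 of \citet{kgl} to unbounded support. For $x\in\R^D$, $y\in\M$ and $r>0$, \eqref{eq:G1} gives
\[
\big||x-y|^2-\dM(x)^2-|\pi(x)-y|^2\big|\leq Cr|\pi(x)-y|^2+C\dM(x)\mathbf 1_{\{\dM(x)>r\}}.
\]
Let $r$ be a large multiple of $\sigma\sqrt{\log(1/\sigma)}$. By \eqref{eq:L1} and \eqref{eq:E2}, the last term has $P$-integral at most $C\sigma^4$. Choose $\bar\sigma$ so that $Cr<1$. Every coupling of $\pi_\#P$ and $\nu$ lifts to a coupling of $P$ and $\nu$. Minimising over couplings and averaging over the sample therefore gives
\begin{equation}\label{eq:remainder}
|\Risk_n(\lambda)-\sN_\lambda-\sT_\lambda|\leq C\sigma\sqrt{\log(1/\sigma)}\;\sT_\lambda+C\sigma^4.
\end{equation}
So $\sqrt{\Risk_n(\lambda)}$ and $\sqrt{\sN_\lambda+\sT_\lambda}$ differ by at most $C\sigma\sqrt{\sT_\lambda\log(1/\sigma)}+C\sigma^2$. Now apply \eqref{eq:normal} and \eqref{eq:tangential}.
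\end{proof}

\begin{lemma}\label{lem:response}
Fix $q\in[0,2]$ and $\varphi\in C_c^\infty(\R^D)$. For every probability measure $\nu$ on $\M$, $\psi_\nu$ is a centred element of $L^2(\nu)$. The map $\nu\mapsto\int\varphi\psi_\nu\dd\nu$ is weakly continuous. If $\rho\to\nu$ weakly, $\sigma\to0$ and $\lambda_t=\alpha(1-t)^{-q}$ with $0<\alpha\to0$, then
\[
\frac1\alpha\int\varphi\,(g_{t_0}-1)\dd\mu_{t_0}\longrightarrow\int\varphi\psi_\nu\dd\nu.
\]
\end{lemma}

\begin{proof}
Constants may depend on $\varphi$. Step~1 of the proof of Lemma~\ref{lem:early}, with $\sigma=0$, gives $|\nabla U(m)|\leq C\tau^2$ and $|\Tr(\Df^2U(m)\Sigma)|\leq C\tau^3$. Hence $|\chi_t|\leq C\zeta_t^3$, with $\zeta_t$ formed from $\nu$ and $\sigma=0$. Also $\int\chi_t\dd\mu_t^*=0$. This proves the first claim. For $t_1<1$ it also shows that
\begin{equation}\label{eq:trunc}
J_{t_1}(\nu)\coloneqq\E\Big[\varphi(x^*_{t_1})\int_0^{t_1}\chi_t(x_t^*)\dd t\Big]=\int\varphi\psi_\nu\dd\nu+O(1-t_1),
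\end{equation}
uniformly in $\nu$.

Here $\kappa=\alpha$. By the formula for $g_t$ and \eqref{eq:E2},
\[
\int\varphi(g_{t_0}-1)\dd\mu_{t_0}=\E\big[\varphi(x_{t_0})\big(1-g_{t_0}(x_{t_0})^{-1}\big)\big]=-\int_0^{t_0}\E[\varphi(x_{t_0})\xi_t(x_t)]\dd t+O(\alpha^2).
\]
By \eqref{eq:E1} and \eqref{eq:E2}, the speed of $x_t$ is bounded in $L^2$. Moreover, $\xi_t$ has norm at most $C\alpha\omega_t$ in both $L^2(\mu_t)$ and $L^2(g_t\mu_t)$. Fix $t_1<1$; eventually $t_0>t_1$. Replacing $\varphi(x_{t_0})$ by $\varphi(x_{t\vee t_1})$ then costs $O(\alpha(1-t_1))$. For $t>t_1$, integration by parts, \eqref{eq:E1} and \eqref{eq:E3} give
\[
\E[\varphi(x_t)\xi_t(x_t)]=-\int\langle\nabla\varphi,b_t\rangle\dd\mu_t+\int\varphi\,\xi_t(g_t-1)\dd\mu_t=O(\alpha+\alpha^2\omega_t).
\]
Consequently,
\begin{equation}\label{eq:resp}
\frac1\alpha\int\varphi(g_{t_0}-1)\dd\mu_{t_0}=-\E\Big[\varphi(x_{t_1})\int_0^{t_1}\frac{\xi_t(x_t)}\alpha\dd t\Big]+O(1-t_1+\alpha).
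\end{equation}

On $[0,t_1]\times\R^D$, the functions $m_t$ and $\Sigma_t$ are built from ratios of $\rho$-integrals over the compact set $\M$. The integrands are jointly continuous in $(\sigma,t,x,y)$, including at $\sigma=0$. So these functions converge locally uniformly to their starred versions. Hence $v+b$ converges locally uniformly to the field driving $x^*$, with uniformly bounded Lipschitz constants, and $\xi/\alpha\to-\chi$ locally uniformly. For each starting point, $x_t\to x_t^*$ uniformly on $[0,t_1]$. The variable inside the expectation in \eqref{eq:resp} is bounded in $L^2$. So the first term on the right tends to $J_{t_1}(\nu)$. Letting $t_1\uparrow1$ proves the convergence.

The same argument shows that $J_{t_1}$ is weakly continuous. By \eqref{eq:trunc}, so is its uniform limit.
\end{proof}

\begin{lemma}\label{lem:T0}
Let $d\geq3$. Under Assumption~\ref{ass:nu},
\[
\sT_0\leq C\Big(\sigma^4+\sum_{j\geq1}\frac{(1-e^{-\sigma^2\gamma_j/2})^2}{\gamma_j}f_j^2+\frac{\sigma^{2-d}}n\Big).
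\]
The sum is $o(\sigma^2)$ as $\sigma\to0$. It is at most $L^2\sigma^{2+2\beta}$ if $\nu\in\mathcal F_\beta$ and $\beta\in(0,1]$.
\end{lemma}

\begin{proof}
Let $\mathsf W$ be a Brownian motion in $\R^D$. The solution of $\mathrm d\mathsf B_s=\Pi_{\mathsf B_s}\circ\mathrm d\mathsf W_s$ with $\mathsf B_0=y\in\M$ is a diffusion on $\M$ with generator $\Delta_\M/2$ \citep[Section~3.2]{hsu}. Its It\^o drift is bounded and $\Pi$ is Lipschitz. It\^o's isometry thus gives $\E|\mathsf B_s-y|^2\leq Cs$, and then $\E|\mathsf B_s-y-\Pi_y\mathsf W_s|^2\leq Cs^2$, for $s\leq1$. By \eqref{eq:G2}, $\E|\mathsf B_s-\pi(y+\mathsf W_s)|^2\leq Cs^2$. Taking $s=\sigma^2$ and $y\sim\nu_n$ gives
\[
W_2\big(\pi_\#\widehat P_{n,0},\,e^{\sigma^2\Delta_\M/2}\nu_n\big)\leq C\sigma^2.
\]
Let $\widehat f_j$ be the coefficients of $\nu_n$. They have mean $f_j$ and variance at most $L/n$. By \eqref{eq:peyre},
\[
W_2^2\big(e^{\sigma^2\Delta_\M/2}\nu_n,\nu\big)\leq4L\sum_{j\geq1}\gamma_j^{-1}\big(e^{-\sigma^2\gamma_j/2}\widehat f_j-f_j\big)^2.
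\]
Weyl's law $\gamma_j\asymp j^{2/d}$ gives $\sum_{j\geq1}\gamma_j^{-1}e^{-\sigma^2\gamma_j}\leq C\sigma^{2-d}$, which proves the bound. The last two claims follow from dominated convergence and from $(1-e^{-x})^2\leq x^{1+\beta}$ for $\beta\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sufficient condition for $\sT_0=o(\sigma^2)$ follows from Lemma~\ref{lem:T0}. The expansion of $\Risk_n(0)$ follows from Theorem~\ref{thm:finite}.

For $q=2$ the integral in Definition~\ref{def:S} diverges, so $\sS_\lambda=0$. For $q<2$ it is at most $a\alpha/(2-q)\to0$. By the first inequality in \eqref{eq:normal},
\[
\sN_\lambda=(D-d)\sigma^2\mathbf 1_{\{q<2\}}+o(\sigma^2).
\]
In view of \eqref{eq:remainder}, it remains to show that $\sqrt{\sT_\lambda}=\alpha B_q+o(\sigma+\alpha)$.

Take the observations from one infinite sequence, and fix an outcome for which $\nu_n\to\nu$ weakly. We use the objects in the proof of Theorem~\ref{thm:finite}. Note that $W\leq W_2(\nu_n,\nu)+C\sigma\to0$. The functions $h_n=(\tilde g-1)/\alpha$ are centred and bounded in $L^2(\nu)$. For $\varphi\in C_c^\infty(\R^D)$, \eqref{eq:E3} and \eqref{eq:L1} give
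\[
\Big|\int\varphi h_n\dd\nu-\frac1\alpha\int\varphi(g-1)\dd\mu\Big|\leq C_\varphi\big(\E|X-Y'|^2\big)^{1/2}\leq C_\varphi(W+\sigma)\to0.
\]
By Lemma~\ref{lem:response}, $h_n\to\psi_\nu$ weakly in $L^2(\nu)$. Write $\|h\|_*=\|h\nu\|_{\dot H^{-1}(\nu)}$. By Rellich's theorem, $\|h_n-\psi_\nu\|_*\to0$.

Let $\varrho_n=W_2((1+\alpha h_n)\nu,\nu)/\alpha$, which is at most $C$ by \eqref{eq:poincare}. We claim that $\varrho_n\to B_q$. For a bounded centred function $h$, apply the triangle inequality through $(1+\alpha h)\nu$, and use the two bounds in \eqref{eq:peyre}. For large $n$ this gives
\[
\varrho_n\leq(1-\alpha\|h\|_\infty)^{-1/2}\big(\|h\|_*+2\|h_n-h\|_*\big).
\]
Let $n\to\infty$ and then $h\to\psi_\nu$ in $L^2(\nu)$. We obtain $\limsup\varrho_n\leq B_q$. Conversely, for smooth $\varphi$ and $y,y'\in\M$, \eqref{eq:G1} gives
\[
\varphi(y')-\varphi(y)\leq|\nabla_\M\varphi(y)|\,|y'-y|+C_\varphi|y'-y|^2.
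\]
Integration against an optimal coupling yields $\int\varphi h_n\dd\nu\leq\|\nabla_\M\varphi\|_{L^2(\nu)}\varrho_n+C_\varphi\alpha$. Hence $\liminf\varrho_n\geq B_q$, and the claim holds.

By \eqref{eq:T1} and \eqref{eq:T2}, the random variable
\[
\alpha^{-1}\Big(\big|W_2(\pi_\#P,\nu)-\alpha B_q\big|-C\sigma^2-\sqrt{W^2+C\alpha W}\Big)_+
\]
is at most $|\varrho_n-B_q|$. It is thus bounded and tends to zero almost surely, hence in $L^2$. Since $\E W^2=\sT_0=o(\sigma^2)$, we conclude that $\sqrt{\sT_\lambda}=\alpha B_q+o(\sigma+\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The limit and the equivalence follow by dividing the two expansions. If the last claim failed, there would be $\alpha_j\downarrow0$ and $n_j\uparrow\infty$ with $\sigma(n_j)\leq\alpha_j$ and risk below $B_q^2\alpha_j^2/2$. This contradicts Theorem~\ref{thm:main}, applied to a null sequence with $\alpha(n_j)=\alpha_j$.
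\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Smooth positive densities are weakly dense among the probability measures on $\M$. By Lemma~\ref{lem:response}, it suffices to find any probability measure $\nu$ on $\M$ and any test function $\varphi$ with $\int\varphi\psi_\nu\dd\nu>0$.

Let $\mathsf c$ be a unit-speed geodesic starting at a point $y_0\in\M$ of maximal norm. Then $\langle y_0,\mathsf c''(0)\rangle\leq-1$, so $\mathsf c''(0)$ is a nonzero normal vector. Hence
\[
\Df^2R(y_0)[\mathsf c'(0),\mathsf c'(0)]=-\Df R(y_0)\mathsf c''(0)\neq0.
\]
Let $y_1=y_0+\delta u$, with $|u|=1$, be a nearby point on $\mathsf c$. The map $\theta\mapsto R(y_0+\theta\delta u)$ vanishes at $0$ and $1$. Its second derivative is $\delta^2$ times the vector above, up to $O(\delta^3)$. So $\bar U(\theta)=U(y_0+\theta\delta u)$ satisfies, uniformly on $[0,1]$ and for some $c_1>0$,
\begin{equation}\label{eq:chord}
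-\bar U'(\theta)=c_1\delta^4\big(\theta(1-\theta)(2\theta-1)+O(\delta)\big).
\end{equation}

Give $y_0$ mass $1/3$ and $y_1$ mass $2/3$, and take $\varphi(y_0)=0$ and $\varphi(y_1)=1$. Then $m_t^*(x)=y_0+\theta\delta u$, where the posterior probability $\theta$ of $y_1$ depends on $x$ only through $\langle x,u\rangle$. Thus $\langle x_t^*,u\rangle$ solves a scalar equation, whose flow preserves order. Let $E_t=\{x:\langle x,u\rangle>\iota_t\}$ be the half-space of $\mu_t^*$-mass $2/3$. Almost surely, $x_1^*=y_1$ if and only if $x_t^*\in E_t$. Therefore
\[
\int\varphi\psi_\nu\dd\nu=\int_0^1\int_{E_t}\chi_t\dd\mu_t^*\dd t.
\]

Let $\phi$ and $\bar\Phi$ be the standard normal density and tail function. Put
\[
a_0=\frac{\iota_t-t\langle y_0,u\rangle}{1-t},\qquad a_1=\frac{t\langle y_1,u\rangle-\iota_t}{1-t},\qquad r=\frac{t\delta}{1-t}.
\]
Then $a_0+a_1=r$ and $\bar\Phi(a_0)=2\bar\Phi(a_1)$. So $a_0<a_1$, and both are continuous functions of $r$ alone. On $\partial E_t$, the posterior probability $\theta(r)$ satisfies
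\[
\frac{\theta(r)}{1-\theta(r)}=\frac{2\phi(a_1)}{\phi(a_0)}=\frac{\phi(a_1)/\bar\Phi(a_1)}{\phi(a_0)/\bar\Phi(a_0)}>1,
\]
because the Gaussian hazard rate is strictly increasing. The density of $\langle x_t^*,u\rangle$ at $\iota_t$ is $G(r)/(1-t)$, where
\[
G(r)=\tfrac13\big(\phi(a_0)+2\phi(a_1)\big)\leq\tfrac43\phi(r/2).
\]
The divergence theorem and the substitution $t\mapsto r$ give
\[
\int\varphi\psi_\nu\dd\nu=-\frac1{\delta^2}\int_0^\infty\Omega(r)\,G(r)\,\bar U'(\theta(r))\dd r,\qquad\Omega(r)=(1+r/\delta)^{q-2}.
\]
Insert \eqref{eq:chord}. Since $\theta(r)\in(1/2,1)$, the main term is at least $c\delta^2\int_0^1\Omega$. Since $\Omega$ is nonincreasing and $G$ is bounded and integrable, the error is at most $C\delta^3\int_0^1\Omega$. The total is positive for small $\delta$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:rates}}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
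(i) The function $\sigma^{-2}\E\,\dM(y+\sigma Z)^2$ is continuous and positive on $\M\times(0,1]$. By \eqref{eq:G2}, it tends uniformly to $D-d$ as $\sigma\to0$. So $\Risk_n(0)\geq\sN_0\geq c\sigma^2$. Any $n$ balls of radius $cn^{-1/d}$ carry at most half of the mass of $\nu$. Hence $W_2(\nu_n,\nu)\geq cn^{-1/d}$, and
\[
\sqrt{\Risk_n(0)}\geq\max\big\{c\sigma,\ cn^{-1/d}-\sigma\sqrt D\big\}\geq c'n^{-1/d}.
\]

(ii) By Lemma~\ref{lem:T0} and the choice of $\sigma$, $\sT_0\leq C\sigma^{2+2\beta}$. For the first weight, $\sS_\lambda=0$ and $\kappa\leq\sigma^{1+\beta}$. For the second, $\kappa=0$. With $s=1-t$ we have $\sigma/\sigma_t\geq1-s/\sigma$, so
\[
-\log F_\lambda(a)\geq\int_0^{\varepsilon\sigma}\Big(1-\frac s\sigma\Big)\frac{as}{\sigma^4+as^2}\dd s\geq\frac12\log\Big(1+\frac{a\varepsilon^2}{\sigma^2}\Big)-\varepsilon.
\]
Thus $\sS_\lambda\leq C\sigma^4$. In both cases Theorem~\ref{thm:finite} gives $\Risk_n(\lambda)\leq C\sigma^{2+2\beta}$.

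(iii) Let $\delta=n^{-1/(2\beta+d)}$. Choose $J\geq c\delta^{-d}$ disjoint balls of radius $\delta$ centred on $\M$. Choose smooth functions $\varphi_j$ supported in them, with $|\varphi_j|\leq1$, $|\nabla\varphi_j|\leq C/\delta$, $\int_\M\varphi_j=0$ and $\int_\M\varphi_j^2\asymp\delta^d$. For $\epsilon\in\{0,1\}^J$, let $\nu_\epsilon$ have density $1+a\delta^\beta\sum_j\epsilon_j\varphi_j$.

H\"older's inequality gives $\sum_j\gamma_j^\beta h_j^2\leq\|h\|_2^{2-2\beta}\|\nabla_\M h\|_2^{2\beta}$ for smooth $h$. So $\nu_\epsilon\in\mathcal F_\beta$ for a small constant $a>0$. Testing against the $C$-Lipschitz function $\delta\sum_j(\epsilon_j-\epsilon_j')\varphi_j$ gives
\[
W_1(\nu_\epsilon,\nu_{\epsilon'})\geq ca\,\delta^{1+\beta+d}\sum_j|\epsilon_j-\epsilon_j'|.
\]
If $\epsilon$ and $\epsilon'$ differ in one coordinate, the Kullback--Leibler divergence between the $n$-fold products is at most $Cna^2\delta^{2\beta+d}\leq1/2$, for small $a$. By Assouad's lemma \citep[Theorem~2.12]{tsybakov}, every estimator of $\epsilon$ then has worst-case expected Hamming error at least $J/4$. Apply this to the index of a $\nu_\epsilon$ closest to $\widehat P$ in $W_1$. We obtain $\max_\epsilon\E\,W_1(\widehat P,\nu_\epsilon)\geq c\delta^{1+\beta}$. The claim follows from $W_2\geq W_1$ and Jensen's inequality.
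\end{proof}

\end{document}
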